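# Beyond 1−1/e for Throughput and Delivery Cost Over Lossy Cache Networks With Destination-Based Forwarding

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chu, Yu, Lui and Lin showed that a weighted sum of throughput gain and routing cost gain in a lossy cache network can be approximated within $1-1/e\approx0.632$. For arbitrary routes this ratio is optimal unless P = NP. We improve it under destination-based forwarding, where the next hop of a request depends only on the current node and the item. Our main result is a randomized polynomial-time algorithm with expected ratio $0.689$, for every topology, demand, loss pattern and choice of cache sizes. The method also beats $1-1/e$, by a small constant, when requests choose among a fixed number of destination-based forwarding tables. With one table and contents of at least $M$ packets that share rates and routes, we obtain the ratio $1-1/\sqrt{2\pi M}$. If the network is also a tree, we obtain $1-11/M$, and prove that a loss of order $1/M$ is NP-hard to avoid.**

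***Index Terms*— Cache optimization, lossy links, approximation algorithm, dependent rounding.**

## I. Introduction

In a cache network, a request can be answered by any node on its route that stores the item. When links lose packets, a nearby copy makes delivery both cheaper and more likely. Chu, Yu, Lui and Lin [1] combined these benefits in the problem MAX-TP-RCS. They reduced its fixed-routing version to the caching gain problem of Ioannidis and Yeh [2] and obtained the ratio $1-1/e$ [1, Theorem 4].

This ratio cannot be improved for arbitrary routes (see Section II-B). The hard instances, however, let requests for one item meet at a node and then leave it in many different directions. That cannot happen if each node has one next hop per item, as in shortest-path routing with consistent tie-breaking. We call such forwarding *destination-based*.

To our knowledge, the best published bound covering all destination-based instances follows from Feige and Vondrák [3]. It is $1-1/e+\varepsilon_0$ for a very small constant $\varepsilon_0$. Pipage rounding gives $1-(1-1/d)^d$ when routes contain at most $d$ caches [4], [5], which tends to $1-1/e$ on long routes.

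We make the following contributions. All algorithms are randomized, and their ratios hold in expectation.

1) For destination-based forwarding we prove the ratio $0.689$, with no further assumption (Theorem 1).

2) For joint caching and routing over a fixed number of destination-based tables, we prove a ratio strictly above $1-1/e$ (Theorem 2). Dynamic routing was left open in [1].

3) For destination-based forwarding and contents of at least $M$ packets, we prove the ratio $1-1/\sqrt{2\pi M}$ for all cache sizes (Theorem 3). On tree networks we determine the optimal ratio to be $1-\Theta(1/M)$ (Theorems 4 and 5).

Section II describes the model and Section III gives the algorithms and proofs. Section IV evaluates the bounds, Section V discusses related work, and Section VI concludes.

## II. Model and Problem Description

### A. Model

We use the model of [1]. A network $G(V,E)$ delivers a catalog $\mathcal C$ of equal-sized items. Apart from the permanent copies at servers, node $v$ can store $C_v\in\{0,\dots,|\mathcal C|\}$ items. A placement is a binary array $X=[x_{vi}]$ with $\sum_i x_{vi}\le C_v$.

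Request $(i,s)$ has rate $\lambda_{(i,s)}$. It follows a loop-free path $p=(p_1,\dots,p_K)$ from $s$, on which only $p_K$ is a server for $i$. The first node holding $i$ returns the item along the reverse path. Link $(u,v)$ has loss rate $f_{uv}\in[0,1)$ and cost $w_{uv}\ge0$.

If $p_k$ answers, the success probability and the routing cost for a satisfied request (RCS) are

$$A_{p,k}=\prod_{l<k}(1-f_{p_lp_{l+1}})(1-f_{p_{l+1}p_l}),\qquad R_{p,k}=\sum_{m<k}\frac{w_{p_{m+1}p_m}}{\prod_{l<m}(1-f_{p_{l+1}p_l})}.$$

For a weight $\alpha\in[0,1]$, the utility $U_{p,k}=\alpha A_{p,k}-(1-\alpha)R_{p,k}$ is nonincreasing in $k$.

*Definition 1:* Forwarding is *destination-based* if any two routes for the same item that pass through a node leave it by the same link.

The routes for item $i$ then form a forest $T_i$ rooted at its servers. Nodes on no route for $i$ are isolated roots. "Above" means closer to the root. The forests of different items may be unrelated.

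### B. Problem Formulation

The fixed-routing problem MAX-TP-RCS-FR maximizes the rate-weighted sum of $U_{p,k}-U_{p,K}$, where $p_k$ is the answering node. By telescoping, as in [1, Theorem 1], its objective is

$$F(X)=\sum_{(i,S)}B_{i,S}\min\Big\{1,\sum_{v\in S}x_{vi}\Big\}.\tag{1}$$

There is one term for each request and each prefix $S=\{p_1,\dots,p_k\}$ with $k<K$. Its coefficient is $\lambda_{(i,s)}(U_{p,k}-U_{p,k+1})\ge0$.

Replacing $x_{vi}$ by $y_{vi}\in[0,1]$ gives a linear program whose optimum is at least $\mathrm{OPT}=\max_X F(X)$. To obtain a ratio $\rho$, it therefore suffices to round any feasible $y$ so that every term satisfies

$$\Pr[\text{some node of }S\text{ stores }i]\ \ge\ \rho\min\Big\{1,\sum_{v\in S}y_{vi}\Big\}.\tag{2}$$

*Remark:* With arbitrary routes, (1) contains welfare maximization with coverage valuations. Goods become unit caches and bidders become items. Each element valued by a bidder becomes a request routed through the caches covering it, with only its last link lossy and costly. It is NP-hard to approximate that problem within $1-1/e+\varepsilon$ [6]; see also [7]. Some restriction on the instances is thus necessary.

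## III. Solution

### A. Rounding Algorithm

Independent rounding sometimes places two copies of an item close together on a route. Under destination-based forwarding the lower copy is then nearly useless, since every route through it continues to the upper copy. We discard it and reuse the space.

Split each node $v$ into $C_v$ consecutive unit *slots*, each with fractional content $y_{vi}/C_v$. Until the end of Section III-C, the letters $u,v,w$ denote slots and $y$ denotes these divided values. Thus $\sum_i y_{vi}\le1$, each $T_i$ is a forest on slots, and each $S$ is an upward path.

Represent the pair $(v,i)$ by a segment of length $y_{vi}$. Attach its top to the bottom of its parent's segment in $T_i$. Put

$$\ell=1/3,\qquad q=e^{-\ell}.$$

Above each root attach a virtual segment of length $\ell$. The *window* $W(x)$ of a location $x$ is the path of length $\ell$ immediately above $x$, in the forest of its item.

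**Rule 1 (draw):** Independently, each slot $v$ selects item $i$ with probability $1-e^{-y_{vi}}$, and no item with the remaining probability. On the selected segment it places a unit-rate Poisson process conditioned to be nonempty. Virtual segments receive independent unit-rate Poisson processes.

**Rule 2 (thin):** A point is *retained* if its window contains no point. A slot with a retained point stores that point's item.

**Rule 3 (refill):** Every other slot $v$ makes a fresh independent draw, storing item $i$ with probability $y_{vi}$.

Rule 1 is valid because $\sum_i(1-e^{-y_{vi}})\le1$. A slot has points of at most one item, so the placement is feasible. The points of each single item form a unit-rate Poisson process on its forest.

### B. Analysis

We use the Mecke formula [8]. It says that the expected number of ordered $n$-tuples of distinct Poisson points with a given property is the integral, over $n$ locations, of the probability of that property after points are inserted there.

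Fix a term $(i,S)$ and let $Y=\min\{1,\sum_{v\in S}y_{vi}\}$. We may assume $Y>0$. Let $I$ be the lowest interval of length $Y$ on the segments $(v,i)$, $v\in S$. Let $z_v\le y_{vi}$ be the length of $I$ in slot $v$.

*Lemma 1:* The interval $I$ contains a retained point with probability at least $0.6047\,Y$.

*Proof:* Let $N$ count the retained points in $I$. A set of $n$ points is retained exactly when its consecutive gaps exceed $\ell$ and its $n$ disjoint windows are empty. Hence

$$\mathrm E\binom Nn=\frac{q^n\,(Y-(n-1)\ell)_+^n}{n!}.$$

Since $N\le3$, inclusion–exclusion gives

$$\Pr[N\ge1]=qY-\frac{q^2}{2}(Y-\ell)_+^2+\frac{q^3}{6}(Y-2\ell)_+^3.$$

This function is concave on $[0,1]$ and vanishes at $0$. Its value at $1$ is $q-2q^2/9+q^3/162>0.6047$. □

Let $\mathcal E$ be the event that $I$ contains no point, so $\Pr[\mathcal E]=e^{-Y}$. Write $\mathrm E_0$ for expectation given $\mathcal E$. Let $Z_v$ indicate that slot $v$ has a retained point of an item other than $i$. The next lemma shows that other items leave room for the refill, and do so almost independently in pairs.

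*Lemma 2:* For distinct slots $u,v\in S$,

$$\mathrm E_0[Z_v]\le q,\qquad \mathrm E_0[Z_uZ_v]\le q^2e^{1/20}.$$

*Proof:* All locations in this proof belong to items other than $i$. Let $s_v=\sum_{j\ne i}y_{vj}\le1-z_v$.

*Step 1: conditioning.* Given $\mathcal E$, the slots remain independent. In slot $w$, the law of the nonempty configurations of each item $j\ne i$ is multiplied by $e^{z_w}$. This has two consequences.

(a) A set of total length $t$ in at most two segments of a slot is empty with probability at most $e^{-t}$. Indeed, if its two parts have lengths $t_1,t_2$, that probability is

$$1-e^{z_w}(2-e^{-t_1}-e^{-t_2})\le e^{-t_1}+e^{-t_2}-1\le e^{-t_1-t_2}.$$

The same bound holds on virtual segments.

(b) Let $D$ be a set in slot $v$. The density of having a point at $x\in(v,j)$, and no other point in $D$, is $e^{z_v}e^{-|D\cap(v,j)|}$. The other segments of $v$ are then automatically empty.

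Multiplying over the slots that $W(x)$ meets, retained points in $v$ have density at most $e^{z_v}q$. Therefore $\mathrm E_0[Z_v]\le q\,e^{z_v}(1-z_v)\le q$.

*Step 2: pair density.* For $x$ in slot $u$ and $x'$ in slot $v$, let $m(x')$ be the length of $W(x')$ inside $u$. Let $m'(x)$ be the length of $W(x)$ inside $v$. By (a) and (b),

$$\mathrm E_0[Z_uZ_v]\le q^2e^{z_u+z_v}\iint h(x,x')\,dx\,dx',\tag{3}$$

where

$$h(x,x')=\begin{cases}e^{m(x')+m'(x)}&\text{for different items},\\ e^{|W(x)\cap W(x')|}\,\mathbf 1[x\notin W(x'),\ x'\notin W(x)]&\text{for the same item}.\end{cases}$$

Put $\varphi=e^m-1$, $\varphi'=e^{m'}-1$, $\mu=\int\varphi\,dx'$ and $\mu'=\int\varphi'\,dx$. If the first formula for $h$ held everywhere, the integral would be

$$(s_u+\mu')(s_v+\mu)\le s_us_v+\mu+\mu'+\mu\mu'.\tag{4}$$

We now correct (4) on pairs belonging to the same item. Let $\mathcal A$ be the set of items $j\ne i$ for which $u$ is above $v$. Let $\mathcal B$ be the set for which $v$ is above $u$. Then $m$ vanishes outside $\mathcal A$, and $m'$ vanishes outside $\mathcal B$.

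*Step 3: items in $\mathcal A\cup\mathcal B$.* Let $j\in\mathcal A$ and $x'\in(v,j)$. If $x\in(u,j)$ lies outside $W(x')$, the two windows are disjoint. So the integral of $h$ over $x\in(u,j)$ is $y_{uj}-m$, whereas (4) counted $y_{uj}e^m$.

We have $m\le y_{uj}$, and $e^m-1-m\le m(e^m-1)/2$ by comparing power series. The overcount is therefore

$$y_{uj}\varphi+m\ \ge\ \varphi+\tfrac12y_{uj}\varphi.$$

Define

$$J=\sum_{j\in\mathcal A}y_{uj}\int_{(v,j)}\varphi,\qquad J'=\sum_{j\in\mathcal B}y_{vj}\int_{(u,j)}\varphi'.$$

By symmetry, the total overcount is at least $\mu+\mu'+(J+J')/2$.

Let $a_w$ and $b_w$ be the total lengths of the segments of $\mathcal A$ and $\mathcal B$ in slot $w$. On $(v,j)$ with $j\in\mathcal A$ we have $\varphi\le m(1+m)\le y_{uj}(1+a_u)$. Cauchy–Schwarz gives

$$\mu^2\le a_v\int\varphi^2\le a_v(1+a_u)J,\qquad\text{and likewise}\qquad \mu'^2\le b_u(1+b_v)J'.$$

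Since $a_w+b_w\le1$, both $a_v(1+b_v)$ and $b_u(1+a_u)$ are at most $1$. Hence $\mu\mu'\le\sqrt{JJ'}\le(J+J')/2$. The overcount thus cancels the last three terms of (4).

*Step 4: the remaining items.* Here $u$ and $v$ are incomparable in $T_j$, and (4) counted $h$ as $1$. If $x,x'$ lie at distances $t,t'$ from the tops of their segments, their windows share a length of at most

$$(\ell-\max\{t,t'\})_+=\int_0^\ell\mathbf 1[t<r]\,\mathbf 1[t'<r]\,dr.$$

As $e^r-1\le1.2\,r$ on $[0,\ell]$, the undercount for item $j$ is at most

$$1.2\int_0^\ell\min\{y_{uj},r\}\min\{y_{vj},r\}\,dr.\tag{5}$$

For every $a\ge0$,

$$\int_0^\ell\min\{a,r\}^2\,dr\le\tfrac38\ell^2a=\frac a{24},$$

because the integral equals $a^2\ell-2a^3/3$ for $a\le\ell$ and $\ell^3/3$ otherwise. By the AM–GM inequality, (5) is at most $(y_{uj}+y_{vj})/40$.

Combining Steps 3 and 4,

$$\iint h\le s_us_v+\frac{s_u+s_v}{40}\le\Big(s_u+\frac1{40}\Big)\Big(s_v+\frac1{40}\Big).$$

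Finally, $s_w+1/40\le1-z_w+1/40\le e^{1/40-z_w}$. Substituting in (3) completes the proof. □

*Theorem 1:* Under destination-based forwarding, Rules 1–3 satisfy (2) with $\rho=0.6892$. Consequently, MAX-TP-RCS-FR on such instances has a randomized polynomial-time algorithm with $\mathrm E[F(X)]\ge0.689\,\mathrm{OPT}$.

*Proof:* Condition on all the points. A slot with $Z_v=0$ either already stores $i$, or receives it independently with probability $y_{vi}\ge z_v$. By Bonferroni's inequality, $S$ stores $i$ with probability at least

$$\sum_vz_v(1-Z_v)-\sum_{u<v}z_uz_v(1-Z_u)(1-Z_v).$$

After expansion, the coefficient of $Z_v$ is $-z_v(1-Y+z_v)\le0$, and that of $Z_uZ_v$ is also nonpositive. We may therefore substitute the upper bounds of Lemma 2. This gives

$$\Pr[S\text{ stores }i\mid\mathcal E]\ge(1-q)Y-\beta\sum_{u<v}z_uz_v\ge(1-q-\beta/2)\,Y,$$

where $\beta=1-2q+q^2e^{1/20}\in(0,0.107)$.

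The event $\mathcal E$ has probability at least $1/e$ and is disjoint from the event of Lemma 1. Since $1-q>0.2834$,

$$\Pr[S\text{ stores }i]\ge\Big(0.6047+\frac{0.2834-0.0535}{e}\Big)Y>0.6892\,Y.$$

Apply this to an optimal solution of the linear program. There are at most $|V||\mathcal C|$ slots. The gap between $0.6892$ and $0.689$ absorbs the error of sampling with polynomially many bits. □

*Remark:* The rules use only $y$ and the forwarding tables, and a slot consults only slots above it. They do not use rates, costs, loss rates or $\alpha$. They can therefore be applied to the fractional states of the subgradient methods in [1], [2]. Since (2) holds term by term, throughput gain and cost gain each keep, in expectation, a $0.689$ share of their fractional value.

### C. Dynamic Routing

Suppose there are $\kappa$ destination-based tables, and a request may follow the route of any one of them. Given $X$, it is optimal to choose the route of highest utility.

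Let $U_0$ be the best utility of a request without caching. Let $g(v)$ be the largest value of $(U_{p,k}-U_0)_+$ over its routes $p$ with $p_k=v$. The gain of the request is the maximum of $g$ over the nodes storing its item. Each level set $\{v:g(v)>t\}$ is a union of at most $\kappa$ route prefixes.

The total gain thus has the form (1), with such unions as the sets $S$. The objective of MAX-TP-RCS [1, Eq. (19)] is this gain plus a nonnegative constant, so any ratio carries over to it.

*Theorem 2:* For every fixed $\kappa$, MAX-TP-RCS with $\kappa$ destination-based tables has a randomized polynomial-time algorithm with expected ratio

$$1-\frac1e+\frac{1}{8(10\kappa+1)^{\kappa}}.$$

*Proof:* Now take $\ell=1/(10\kappa)$ and $\delta=(1-e^{-\ell})^\kappa$, so that $(10\kappa+1)^{-\kappa}\le\delta\le0.1$. Each location $x$ has one window in each table.

Let $\pi(x)$ be the probability that all $\kappa$ windows are nonempty; it is computable by inclusion–exclusion. Increasing events of a Poisson process are positively correlated (Harris's inequality [8]), so $\pi(x)\ge\delta$. In Rule 2, discard a point only when all its windows are nonempty, and then with independent probability $\delta/\pi(x)$. Discarded points have density exactly $\delta$.

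Shorten the prefixes forming $S$ from above until their union $I$ has length $Y$. Suppose $I$ contains points but no retained point. Then the top point of some shortened prefix was discarded, so it lies within $\ell$ of the top of that prefix. This has probability at most $\delta\min\{0.1,Y\}$.

Conditioning on $\mathcal E$ stochastically increases the points of any fixed item $j\ne i$ in each slot, which only makes discarding more likely. As in Step 1 of Lemma 2,

$$\mathrm E_0[Z_v]\le(1-\delta)\,e^{z_v}(1-z_v)\le1-\delta.$$

Put $a=\sum_vz_v(1-Z_v)\le1$. Given the outcome of Rules 1 and 2, the set $S$ stores $i$ with probability at least $1-e^{-a}\ge(1-1/e)a$. Therefore

$$\frac{\Pr[S\text{ stores }i]}{Y}\ge\frac{1-e^{-Y}}{Y}-\delta\min\Big\{\frac{0.1}Y,1\Big\}+\frac\delta e\Big(1-\frac1e\Big).$$

By convexity, the first term is at least $1-1/e+(1-2/e)(1-Y)$. The minimum is at most $0.1+(1-Y)$. Since $\delta<1-2/e$, the right side is at least $1-1/e+0.13\,\delta$. This leaves room for sampling errors. □

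### D. Contents With Many Packets

We return to one destination-based table, and $v$ again denotes a node. Suppose the items are grouped into *contents*. Content $j$ has $M_j\ge M$ packets, which at each source have the same rate and route. Write $B_{j,S}$ for their common coefficient in (1).

*Lemma 3:* Let $n_{vj}\ge0$ be integers with $\sum_jn_{vj}\le C_v$. One can efficiently construct a placement of value

$$L(n)=\sum_{(j,S)}B_{j,S}\min\Big\{M_j,\sum_{v\in S}n_{vj}\Big\}.$$

No placement with these packet counts has a larger value.

*Proof:* Let $D$ be the sum of $n_{uj}$ over the nodes $u$ strictly above $v$ in the forest of $j$. Store at $v$ the packets $D+1,\dots,D+n_{vj}$ modulo $M_j$. Along an upward path the indices are consecutive, so the number of distinct packets equals the minimum in $L$. That minimum is clearly also an upper bound. □

Let $y$ maximize $L$ over nonnegative real arrays obeying the capacities. This is a linear program, and $L(y)\ge\mathrm{OPT}$.

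*Theorem 3:* With destination-based forwarding and contents of at least $M$ packets, a randomized polynomial-time algorithm has expected ratio

$$1-\frac{M^Me^{-M}}{M!}\ \ge\ 1-\frac1{\sqrt{2\pi M}}.$$

*Proof:* Assign each slot of $v$ independently to content $j$ with probability $y_{vj}/C_v$, and apply Lemma 3. Each count $N=\sum_{v\in S}n_{vj}$ is a sum of independent Bernoulli variables. For such sums and integers $m\ge1$, the multi-coverage analysis of [9] gives

$$\mathrm E\min\{m,N\}\ge\Big(1-\frac{m^me^{-m}}{m!}\Big)\min\{m,\mathrm EN\}.$$

The factor increases with $m$, and Stirling's bound gives the last claim. □

On a tree network the counts can be balanced much better. The next lemma adapts Gaussian-preserving walks [10] and a three-walk coupling that, to our knowledge, is due to Aden-Ali [11]. We include a full proof.

*Lemma 4:* Suppose each node of a tree holds a list of vectors of the form $\mathbf e_j-\mathbf e_k$ with $j\ne k$. One can sample signs for them so that, along any path of the tree, each coordinate of the signed sum has mean $0$ and standard deviation at most $12\sqrt2<17$.

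*Proof:* Root the tree and process the vectors from the root down, passing a copy of the state to each child. The state consists of three vectors, each with marginal law $\mathcal N(0,2\,\mathrm{Id})$.

On input $a$, a state vector $g$ moves to $g\pm a$ with probability

$$p^\pm=\tfrac13\min\big\{1,\ e^{\mp\langle g,a\rangle/2-1/2}\big\},$$

and otherwise stays put. This Metropolis step preserves the Gaussian law. Also $p^++p^-\ge1/3$: either one minimum equals $1$, or the two sum to at least $2e^{-1/2}$.

We couple the three steps. For walk $r$ put $o_r=p_r^++p_r^--1/3$, so that $0\le o_r\le\min\{p_r^+,p_r^-\}\le1/3$. Order the walks so that $o_1\ge o_2\ge o_3$, and let $\tau=(o_1+o_2+o_3)/2$. Then

$$\min\{p_1^+,p_2^-\}+\min\{p_1^-,p_2^+\}\ge o_1+o_2\ge\tau,\qquad p_3^++p_3^-\ge\tau.$$

We can therefore give total probability $\tau$ to outcomes in which walks 1 and 2 move in opposite directions and walk 3 also moves. The unused move probabilities sum to $(1+2\tau)-3\tau=1-\tau$. Give them to outcomes in which exactly one walk moves.

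The sum of the three vectors now always changes by $+a$ or $-a$, and this defines the sign. A tree path splits into at most two vertical paths. On each, the signed sum telescopes to a difference of two state sums. Each coordinate is thus a signed sum of at most twelve $\mathcal N(0,2)$ variables, and Minkowski's inequality finishes the proof. □

*Theorem 4:* In the setting of Theorem 3, suppose the network is a tree, with servers at arbitrary nodes. Then a randomized polynomial-time algorithm has expected ratio $1-11/M$.

*Proof:* Assume $M>11$. Round $y$ down to dyadic numbers with polynomially many bits, keeping at least a $1-1/M$ share of each entry. Fill unused capacity with a dummy content.

We remove one bit at a time, as in [12]. Suppose all entries are multiples of a dyadic unit $\epsilon\le1/2$. At each node, an even number of them are odd multiples. Pair these up. For each pair $\{j,k\}$ add $\pm\epsilon(\mathbf e_j-\mathbf e_k)$, using fresh signs from Lemma 4. All entries become nonnegative multiples of $2\epsilon$, and the capacities are preserved. Repeat until the entries are integers.

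Fix $(j,S)$. Its sum is a martingale, starting at some value $Y$ and ending at $N$. When its current value is $H$, the next change has absolute value at most $H$, because every changed entry is at least $\epsilon$. The conditional variance is thus at most $\min\{H^2,(17\epsilon)^2\}\le17\epsilon H$. Summing over the stages,

$$\operatorname{Var}N\le\min\{17Y,\ 289/3\}.$$

Consider the loss $\min\{M_j,Y\}-\mathrm E\min\{M_j,N\}$. If $Y\ge M_j/2$, it is at most $\mathrm E(Y-N)_+=\frac12\mathrm E|N-Y|\le5$. If $Y<M_j/2$, it equals

$$\mathrm E(N-M_j)_+\le\frac{\operatorname{Var}N}{4(M_j-Y)}\le\frac{17Y}{2M_j},$$

where we used $(x-a)_+\le x^2/(4a)$. In both cases the loss is at most $(10/M)\min\{M_j,Y\}$.

Lemma 3 gives the ratio $(1-10/M)(1-1/M)$. Its excess over $1-11/M$ absorbs sampling errors. □

*Theorem 5:* There is a constant $\gamma>0$ such that, for every fixed $M\ge1$, it is NP-hard to approximate MAX-TP-RCS-FR within a factor greater than $1-\gamma/(2M)$. This holds on trees with one server and contents of exactly $M$ packets.

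*Proof:* For some $\gamma>0$, the following cases are NP-hard to distinguish, given a graph with $m$ edges and an integer $b$ [13]. Either some $b$ vertices cover all edges, or every $b$ vertices cover at most $(1-\gamma)m$ edges.

Create one content per vertex. Attach to the server a hub of capacity $b$. For each edge $e$, attach to the hub a node of capacity $1$. For each endpoint $j$ of $e$, attach to that node a source of capacity $M-1$, which requests each packet of content $j$ at unit rate.

Make only the server link lossy and costly. Every cache hit then has the same positive gain, which we normalize to $1$.

By Lemma 3, a source obtains $M-1$ packets, plus one more exactly when the hub or its edge node holds a packet of its content. For a given choice at the hub, edge $e$ thus contributes at best $2M$ if the hub holds one of its endpoints, and $2M-1$ otherwise. Hence $\mathrm{OPT}=2Mm$ in the first case, and $\mathrm{OPT}\le2Mm-\gamma m$ in the second. □

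## IV. Numerical Evaluation

Table I evaluates the proved bounds, rounded down. These are worst-case guarantees; we have not run simulations. The bound $0.689$ exceeds the path-length bound $1-(1-1/d)^d$ for every $d\ge4$.

TABLE I: GUARANTEES UNDER DESTINATION-BASED FORWARDING, FOR ALL CACHE SIZES

| Packets per content | Ratio in [1], [2] | This paper, any topology | This paper, trees |
|---|---|---|---|
| 1 | 0.632 | 0.689 | 0.689 |
| 2 | 0.632 | 0.729 | 0.729 |
| 10 | 0.632 | 0.874 | 0.874 |
| 100 | 0.632 | 0.960 | 0.960 |
| 10,000 | 0.632 | 0.996 | 0.998 |

## V. Related Work

Ageev and Sviridenko [4] introduced pipage rounding, and Shanmugam et al. [5] applied it to caching. Ioannidis and Yeh obtained $1-1/e$ for general networks [2] and for joint caching and routing [14]. Chu et al. [1] added losses. Poularakis and Tassiulas [15] gave the same ratio for cache hierarchies.

Feige and Vondrák [3] passed $1-1/e$ for submodular welfare with demand queries. Their result applies to destination-based forwarding, because demand queries on a forest can be answered by dynamic programming. The idea of reusing goods left free by a first rounding stage also appears there.

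A line network with a server at one end is equivalent to throughput maximization in broadcast scheduling. For that problem Gandhi et al. [16] obtained $3/4$, later improved by Im and Sviridenko [17]. Online correlated selection [18], [19] also avoids nearby repetitions, along one common time order. Our setting has branching routes and a different order for each item.

Rule 1 uses the selection probabilities of Dughmi, Roughgarden and Yan [7]. Rule 2 is a one-sided version of Matérn's hard-core thinning [20]. What is new in Theorem 1 is their combination with a refill, and the bound of Lemma 2 on interference between unrelated forests. Theorems 3 and 4 combine the wrap-around placement of Lemma 3 with known tools [9]–[12].

## VI. Conclusion and Future Work

### A. Conclusion

Destination-based forwarding allows the ratio for joint throughput and delivery cost to be raised from $1-1/e$ to $0.689$, for all cache sizes, demands and loss rates. Under the same forwarding, the ratio tends to $1$ as contents are divided into more packets. On trees the optimal rate of convergence is $\Theta(1/M)$.

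### B. Future Work

We do not claim that $0.689$ is optimal, and stronger bounds hold in special cases such as lines and very short routes. The margin in Theorem 2 decays faster than exponentially in the number of tables, and a polynomial dependence would be more useful. We also leave open whether the rate $1/\sqrt M$ can be improved on general topologies.

## References

[1] W. Chu, Z. Yu, J. C. S. Lui, and Y. Lin, "Jointly optimizing throughput and content delivery cost over lossy cache networks," *IEEE Trans. Commun.*, vol. 69, no. 6, 2021.

[2] S. Ioannidis and E. Yeh, "Adaptive caching networks with optimality guarantees," in *Proc. ACM SIGMETRICS*, 2016.

[3] U. Feige and J. Vondrák, "The submodular welfare problem with demand queries," *Theory Comput.*, vol. 6, 2010.

[4] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Combin. Optim.*, vol. 8, 2004.

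[5] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] S. Khot, R. J. Lipton, E. Markakis, and A. Mehta, "Inapproximability results for combinatorial auctions with submodular utility functions," *Algorithmica*, vol. 52, 2008.

[7] S. Dughmi, T. Roughgarden, and Q. Yan, "From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions," in *Proc. STOC*, 2011.

[8] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[9] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar, "Tight approximation bounds for maximum multi-coverage," *Math. Program.*, vol. 192, 2022.

[10] Y. P. Liu, A. Sah, and M. Sawhney, "A Gaussian fixed point random walk," in *Proc. ITCS*, 2022.

[11] I. Aden-Ali, "Optimal online discrepancy minimization in linear time," preprint, 2026.

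[12] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[13] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, 1994.

[14] S. Ioannidis and E. Yeh, "Jointly optimal routing and caching for arbitrary network topologies," *IEEE J. Sel. Areas Commun.*, vol. 36, 2018.

[15] K. Poularakis and L. Tassiulas, "On the complexity of optimal content placement in hierarchical caching networks," *IEEE Trans. Commun.*, vol. 64, 2016.

[16] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, 2006.

[17] S. Im and M. Sviridenko, "New approximations for broadcast scheduling via variants of α-point rounding," in *Proc. SODA*, 2015.

[18] M. Fahrbach, Z. Huang, R. Tao, and M. Zadimoghaddam, "Edge-weighted online bipartite matching," in *Proc. FOCS*, 2020.

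[19] G. Blanc and M. Charikar, "Multiway online correlated selection," in *Proc. FOCS*, 2021.

[20] B. Matérn, *Spatial Variation*, 2nd ed. Springer, 1986.
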